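# Eigenstate entropy and the correlation hole: sum rules for random phases and Cauchy disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, in two broad classes of models, the correlation hole of the spectral form factor (SFF) measures the Shannon entropy of the eigenstates. For any $N\times N$ unitary matrix multiplied by independent uniform phases, the area of the hole on a logarithmic time axis equals the mean eigenstate entropy, exactly and for every $N$. Three results follow for this class. The relation $\chi+D_1=1$ conjectured by Bogomolny and Giraud holds whenever either quantity exists, with the level compressibility $\chi$ defined as a logarithmic average over scales. The local statistics are Poisson if and only if the absolute overlaps of neighbouring eigenstates vanish. The five-diagonal model of the circular $\beta$ ensemble has $D_1=1-\gamma$ for $\beta=N^{-\gamma}$, $0\le\gamma\le1$.

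For Hamiltonians with independent entries and an independent Cauchy term on the diagonal, we prove the sum rule up to an error $O(\sqrt{\ln N})$. It holds at each fixed energy where the density of states is bounded below, and at finite temperature with a smooth energy cutoff. In Anderson models of this type without singular continuous spectrum, the finite temperature SFF therefore determines the absolutely continuous spectrum. Gaussian or box disorder without a Cauchy term is not covered.

## I. Introduction

Level statistics are the standard diagnostic of localization. Repelling levels are read as a sign of extended eigenstates, and uncorrelated levels as a sign of localized ones. In the time domain the repulsion appears as a correlation hole, a range of times over which the SFF lies below its plateau. Rigorous results support one direction of this reading, since exponential localization implies Poisson statistics [1,2]. Much less is known about what the eigenvalues imply for the eigenstates.

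The question is sharpest for states that are extended but not ergodic. In the Gaussian $\beta$ ensemble with $\beta=N^{-\gamma}$, numerical and heuristic work gives the fractal dimension $1-\gamma$ [3]. Roy, Das, Khaymovich and Ghosh [4] report the same exponent for the time at which the hole closes. The corresponding crossover in the level statistics is proved in Ref. [5]. Reference [4] also compares the temperature dependence of the hole with the energy-resolved participation ratio, following the proposal [6] that the finite temperature SFF can locate a mobility edge. These observations suggest that the hole measures a definite property of the eigenstates.

Two quantitative relations have been proposed for critical systems. Chalker, Kravtsov, Lerner and Smith connected the SFF approximately with the return probability and obtained $\chi=(1-D_2)/2$ [7]. Here $\chi$ is the level compressibility, and dimensions are normalized to one for ergodic states. This formula fails for strong multifractality [8]. Bogomolny and Giraud then conjectured $\chi+D_1=1$, where $D_1$ is the information dimension [9]. Their evidence is perturbative and numerical, and further numerical support is given in Ref. [10]. We know of no earlier proof.

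Here we derive an identity behind that conjecture, which does not assume criticality. For a unitary matrix with independent uniform phases, the mean eigenstate entropy is $\sum_{t\ge1}(1-K(t))/t$, where $K$ is the SFF with plateau one. For Hamiltonians the same computation leaves a remainder that couples all sites. We bound it when the diagonal contains a Cauchy term, without any assumption on localization.

The one-site tools are classical: spectral averaging and Aleksandrov–Clark measures [11], the resampling and interlacing argument of Combes, Germinet and Klein [12], and Lloyd's evaluation of Cauchy averages [13]. The new steps are the sum rule itself and the estimate of the remainder.

Section II defines the models. Section III proves the exact sum rule and applies it to compressibility, Poisson statistics and the circular $\beta$ ensemble. Section IV treats Hamiltonians, finite temperature and the mobility edge. Section V concludes, and the remaining proofs are in the Appendices.

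## II. Model: random phases and Cauchy disorder

For an $N\times N$ random matrix with orthonormal eigenstates $\Psi_j$, and $N\ge2$, put

$$
p_j(x)=|\Psi_j(x)|^2,\qquad S_j=-\sum_xp_j(x)\ln p_j(x),\qquad \overline S=\frac1N\,\mathbb E\sum_jS_j .
$$

The information dimension is $D_1=\lim\overline S/\ln N$, when the limit exists. Constants $C$ and $O(\cdot)$ are absolute unless they carry a subscript.

### A. Random phases

Let $U=DW$, where $D=\mathrm{diag}(\omega_x)$ has independent entries uniform on the unit circle. The unitary matrix $W$ is arbitrary, and may be random if it is independent of $D$. This class contains network models with random link phases, Floquet models with random on-site phases, and the Ruijsenaars–Schneider ensemble used in Ref. [9]. A symmetric $W$ gives a time-reversal invariant model.

The eigenvalues are $e^{i\theta_j}$, and the SFF is

$$
K(t)=\frac1N\,\mathbb E\,|\mathrm{Tr}\,U^t|^2,\qquad t=1,2,\dots
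$$

The law of $U$ is invariant under multiplication by a phase. Traces of different positive powers are therefore centred and orthogonal.

Fix a site $x$ and $|z|<1$. The determinant $\det(1-zU)$ is affine in $\omega_x$, and it does not vanish for $|\omega_x|\le1$. Its value $d_x(z)$ at $\omega_x=0$ is the minor with row and column $x$ removed. Hence, using Cramer's rule,

$$
\det(1-zU)=d_x(z)\bigl(1-\omega_xg_x(z)\bigr),\qquad [(1-zU)^{-1}]_{xx}=\frac1{1-\omega_xg_x(z)} . \tag{1}
$$

Here $g_x$ is rational, does not depend on $\omega_x$, and satisfies $|g_x|<1$ and $g_x(0)=0$.

Let $\Pi_g(\omega)=(1-|g|^2)/|1-\omega g|^2$, the Poisson kernel at the point $\bar g$. For uniform $\omega$, the Poisson formula gives

$$
\mathbb E\,\Pi_g=1,\qquad \mathbb E\,\Pi_g\ln|1-\omega g|=\ln(1-|g|^2),\qquad \mathbb E\,\Pi_g\ln\Pi_g=-\ln(1-|g|^2). \tag{2}
$$

Write $P_r(\theta)=\Pi_r(e^{i\theta})$. By Eq. (1), the smoothed local density of states is

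$$
\varrho_x(\theta)\equiv\sum_jp_j(x)P_r(\theta-\theta_j)=\Pi_{g_x(z)}(\omega_x),\qquad z=re^{-i\theta}. \tag{3}
$$

### B. Cauchy disorder

Let $H=H_0+\mathrm{diag}(V_x)$, with eigenvalues $E_j$. The $V_x$ have density $1/[\pi(1+v^2)]$ and are independent of each other and of $H_0$. Any other Cauchy width is reduced to this one by a change of energy unit.

The matrix $H_0$ is Hermitian, and its entries on and above the diagonal are independent. Their laws are arbitrary and may be deterministic. Thus $H_0$ can be an Anderson Hamiltonian on any fixed graph, a power-law banded matrix or a Rosenzweig–Porter matrix.

## III. Entropy and the correlation hole

Throughout this section $U=DW$. Let $\Sigma^2(n)$ be the variance of the number of eigenphases in an arc of length $2\pi n/N$. For $0\le s<N$, the mean deficit of levels within $s$ spacings on one side of a level is

$$
h(s)=s-\frac1N\,\mathbb E\,\#\{(j,k):\ \theta_k-\theta_j\in(0,2\pi s/N]\ \mathrm{mod}\ 2\pi\}.
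$$

We also put

$$
A(q)=\frac1N\,\mathbb E\sum_{j\ne k}\ln\bigl|1-qe^{i(\theta_j-\theta_k)}\bigr|,\qquad 0<q\le1 .
$$

The following facts are proved in Appendix A.

**Lemma 1.** *The spectrum is almost surely simple, and $0\le h(s)\le\min(s,1)$. Moreover,*

$$
\Sigma^2(n)=n-2\int_0^nh(s)\,ds, \tag{4}
$$

$$
A(q)=-\ln(1+q)+\int_0^\pi h\Bigl(\frac{N\phi}{2\pi}\Bigr)\,\partial_\phi\ln|1-qe^{i\phi}|^2\,d\phi . \tag{5}
$$

### A. Exact sum rule

**Theorem 1.** *For every $N$, every $W$ and every $0<r<1$,*

$$
\sum_{t\ge1}\frac{r^{2t}}t\,K(t)=\frac1N\sum_x\mathbb E\int_0^{2\pi}\varrho_x\ln\varrho_x\,\frac{d\theta}{2\pi}. \tag{6}
$$

*Furthermore,*

$$
\boxed{\ \overline S=\sum_{t\ge1}\frac{1-K(t)}t=\frac1N\,\mathbb E\sum_{j\ne k}\ln|e^{i\theta_j}-e^{i\theta_k}|\ } \tag{7}
$$

*Proof.* Take $|z|=r$ and put $\Phi=\sum_{t\ge1}z^t\,\mathrm{Tr}\,U^t/t=-\ln\det(1-zU)$. Equation (1) gives

$$
\sum_{t\ge1}z^t(U^t)_{xx}=\sum_{k\ge1}(\omega_xg_x)^k,\qquad \Phi=-\ln d_x+\sum_{k\ge1}\frac{(\omega_xg_x)^k}k .
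$$

Multiply the first series by $\overline\Phi$ and average over $\omega_x$. The term $\ln d_x$ drops out, and the result is $-\ln(1-|g_x|^2)$. By Eqs. (2) and (3), this is the $\omega_x$-average of $\varrho_x\ln\varrho_x$.

Now sum over $x$ and average over the other variables. By orthogonality of the traces, the product of the two series gives $N\sum_tr^{2t}K(t)/t$. Averaging over $\arg z$ proves Eq. (6).

Next set $q=r^2$. Expanding the logarithm gives $A(q)=\sum_tq^t(1-K(t))/t$. Write $a_{jx}(\theta)=p_j(x)P_r(\theta-\theta_j)$, so that $\varrho_x=\sum_ja_{jx}$. By Eq. (2), $\int P_r\ln P_r\,d\theta/2\pi=-\ln(1-q)$. Equation (6) therefore becomes

$$
\overline S-A(q)=\mathcal H(r)\equiv\frac1N\,\mathbb E\sum_{j,x}\int a_{jx}\ln\frac{\varrho_x}{a_{jx}}\,\frac{d\theta}{2\pi}\ \ge0 . \tag{8}
$$

Since $\ln(1+y)\le\sqrt y$, each integral is at most $\sum_{k\ne j}\int\sqrt{a_{jx}a_{kx}}\,d\theta/2\pi$. This is bounded by $N$, and it tends to zero as $r\uparrow1$ when the spectrum is simple. Hence $A(q)\to\overline S$.

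The quantity $|1-qe^{i\phi}|^2/q$ decreases as $q\uparrow1$, so monotone convergence gives $\overline S=A(1)$. Finally, $|1-K(t)|\le N$. Littlewood's Tauberian theorem then shows that the series in Eq. (7) converges to its Abel sum. ∎

As a check, the circular unitary ensemble has $K(t)=\min(t/N,1)$. Equation (7) gives $\sum_{t=2}^N1/t$, the known mean entropy of a random complex unit vector.

### B. Level compressibility

**Corollary 1.** *Uniformly in $N$ and $W$,*

$$
\overline S+\int_1^N\frac{\Sigma^2(n)}{n}\,\frac{dn}n=\ln N+O(1). \tag{9}
$$

*For a sequence of models, $D_1$ therefore exists if and only if*

$$
\chi=\lim_{N\to\infty}\frac1{\ln N}\int_1^N\frac{\Sigma^2(n)}n\,\frac{dn}n
$$

*exists, and then $\chi+D_1=1$. This applies in particular if $\Sigma^2(N^a)/N^a\to\chi$ for every $0<a<1$.*

*Proof.* At $q=1$ the derivative in Eq. (5) is $\cot(\phi/2)=2/\phi+O(1)$. Theorem 1 and the bounds on $h$ give $\overline S=2\int_1^Nh(s)\,ds/s+O(1)$. By Eq. (4),

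$$
\int_1^N\frac{n-\Sigma^2(n)}{n^2}\,dn=2\int_0^Nh(s)\Bigl(\frac1{\max(s,1)}-\frac1N\Bigr)ds=2\int_1^Nh(s)\frac{ds}s+O(1).
$$

This proves Eq. (9). The last statement follows by dominated convergence, because $0\le\Sigma^2(n)\le n$. ∎

The compressibility is often defined by sending $N\to\infty$ before $n\to\infty$. That definition agrees with ours when $\Sigma^2(n)/n$ has a single plateau for $1\ll n\ll N$, as expected at a critical point. Equation (9) holds with or without such a plateau.

### C. Absence of level repulsion

The quantity $\mathcal H$ in Eq. (8) is the entropy left in the level index once the site and a blurred eigenphase are known. At a resolution of one level spacing, it leads to a criterion for Poisson statistics. Let $O_{jk}=\sum_x|\Psi_j(x)\Psi_k(x)|$, and let $|\theta_j-\theta_k|$ denote distance on the circle.

**Theorem 2.** *For any sequence of models $U=DW$ with $N\to\infty$, the following are equivalent.*

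(a) *The points $N\theta_j/2\pi$, with $\theta_j\in(-\pi,\pi]$, converge in law to the Poisson process of intensity one.*

(b) *$\Sigma^2(n)\to n$ for every fixed $n>0$.*

(c) *For every fixed $R>0$,*

$$
\frac1N\,\mathbb E\sum_{j\ne k:\ |\theta_j-\theta_k|\le2\pi R/N}O_{jk}\longrightarrow0 .
$$

The proof is in Appendix B. Within this class, the implication (a)⇒(c) is a converse to theorems of Minami type [1]. Condition (c) does not restrict the number of sites that one state occupies. Extended states and Poisson statistics can therefore coexist, provided that neighbouring levels occupy different sites.

### D. Circular $\beta$ ensemble

We recall the model of Killip and Nenciu [14]. Let $\alpha_0,\dots,\alpha_{N-1}$ be independent and rotation invariant. Take $|\alpha_k|^2\sim\mathrm{Beta}(1,\beta(N-k-1)/2)$ for $k\le N-2$, and $|\alpha_{N-1}|=1$. On the sites $k,k+1$ define

$$
\Theta_k=\begin{pmatrix}\bar\alpha_k&\sqrt{1-|\alpha_k|^2}\\ \sqrt{1-|\alpha_k|^2}&-\alpha_k\end{pmatrix}.
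$$

Add the $1\times1$ blocks $\Theta_{-1}=1$ and $\Theta_{N-1}=\bar\alpha_{N-1}$. Set $\mathcal L=\mathrm{diag}(\Theta_0,\Theta_2,\dots)$ and $\mathcal M=\mathrm{diag}(\Theta_{-1},\Theta_1,\dots)$.

With respect to $\prod_jd\theta_j/2\pi$, the eigenphases of the five-diagonal matrix $\mathcal{LM}$ have the density [14,15]

$$
\mathcal Z_\beta^{-1}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta,\qquad \mathcal Z_\beta=\frac{\Gamma(1+\beta N/2)}{\Gamma(1+\beta/2)^N}.
$$

**Corollary 2.** *For every $\beta>0$ and $N$, the eigenstates of $\mathcal{LM}$ have mean entropy*

$$
\boxed{\ \overline S=\psi(1+\beta N/2)-\psi(1+\beta/2)\ }\qquad(\psi=\Gamma'/\Gamma). \tag{10}
$$

*For $\beta=N^{-\gamma}$, the dimension $D_1$ equals $1$ for $\gamma\le0$, $1-\gamma$ for $0<\gamma<1$, and $0$ for $\gamma\ge1$.*

*Proof.* Multiply $\Theta_k$ by the phases $\mathrm{diag}(a,a')$ on the left and $\mathrm{diag}(b,b')$ on the right. If $ab'=a'b=1$, the only effect is to replace $\alpha_k$ by $a'b'\alpha_k$.

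Given $D$, take diagonal unitaries $X,Y$ and write

$$
X^{-1}D\mathcal{LM}X=(X^{-1}D\mathcal LY)(Y^{-1}\mathcal MX).
$$

Start from $X_0=Y_0=1$. The two conditions for the block $\Theta_k$ determine $X_{k+1},Y_{k+1}$ from $X_k,Y_k$ and $D$. Thus $D\mathcal{LM}$ is diagonally conjugate to a matrix of the original form, with each $\alpha_k$ rotated by a phase that depends only on $D$. This rotation preserves the law, so Theorem 1 applies.

The last expression in Eq. (7) equals $(2/N)\,\partial_\beta\ln\mathcal Z_\beta$, which gives Eq. (10). The values of $D_1$ follow from $\psi(1+y)=\ln(1+y)+O(1)$. ∎

These are the three regimes reported for the Gaussian ensemble in Refs. [3,4], here proved for its circular counterpart. A hole of nearly full depth that closes at time $N^{\mu}$ has area about $\mu\ln N$. This suggests why the relaxation exponent and the fractal dimension coincide in Ref. [4].

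## IV. Finite temperature spectral form factor

We now turn to the Hamiltonians of Sec. II B. Let

$$
\delta_\eta(u)=\frac{\eta}{\pi(u^2+\eta^2)},\qquad L_\eta(u)=\pi\int_\eta^1\delta_s(u)\,ds=\frac12\ln\frac{u^2+1}{u^2+\eta^2}.
$$

The local density of states is now $\varrho_x=\sum_jp_j(x)\delta_\eta(E_j-E)$. The two sides of Eq. (6) correspond to

$$
\mathcal C(E,\eta)=\frac1N\,\mathrm{Cov}\bigl(\mathrm{Tr}\,\delta_\eta(H-E),\ \mathrm{Tr}\,L_\eta(H-E)\bigr),\qquad
\mathcal E(E,\eta)=\frac1N\sum_x\mathbb E\,\varrho_x\ln(1+\varrho_x).
$$

### A. Sum rule at fixed energy

**Theorem 3.** *For every model of Sec. II B, every real $E$ and $0<\eta\le1/2$,*

$$
|\mathcal C(E,\eta)-\mathcal E(E,\eta)|\le C\sqrt{\ln(1/\eta)}. \tag{11}
$$

The proof is in Appendix C. The constant does not depend on $N$, $E$ or the law of $H_0$.

To express the result through eigenstates, take $\eta=1/N$. Put $m=N^{-1}\mathrm{Tr}\,\delta_\eta(H-E)$ and $\rho(E)=\mathbb E\,m$, and define

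$$
S(E)=\frac{\mathbb E\sum_j\delta_\eta(E_j-E)S_j}{N\rho(E)},\qquad
\chi(E,s)=\frac1{\rho(E)}\,\mathrm{Cov}\Bigl(m,\ \sum_j\frac{s^2}{(E_j-E)^2+s^2}\Bigr).
$$

Thus $\chi(E,s)$ is the excess number of levels in a window of width $s$ caused by the presence of a level at $E$. It is the level compressibility at scale $s$, and it is close to one for independent levels when $1/N\ll s\ll1$.

Appendix D shows that $\mathcal E(E,1/N)=\rho(E)\,[\ln N-S(E)]+O(1)$. Theorem 3 then gives

$$
\boxed{\ S(E)+\int_{1/N}^1\chi(E,s)\,\frac{ds}s=\ln N+O\Bigl(\frac{\sqrt{\ln N}}{\rho(E)}\Bigr)\ } \tag{12}
$$

This is the logarithmically averaged Bogomolny–Giraud relation at a single energy, which may be a mobility edge. By Lloyd's formula, $\rho$ is the mean density of states of $H_0$ convolved with $\delta_{1+\eta}$. It is therefore bounded below at fixed $E$ whenever a positive fraction of the spectrum of $H_0$ stays bounded.

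### B. Area of the hole at finite temperature

For a real Schwartz function $f$, the connected SFF and its plateau are

$$
K_f(t)=\frac1N\,\mathrm{Var}\,\mathrm{Tr}\bigl[f(H)e^{-itH}\bigr],\qquad \overline K_f=\frac1N\,\mathbb E\,\mathrm{Tr}\,f(H)^2 .
$$

Temperature $T$ corresponds to $f(E)=c(E)e^{-E/T}$, where $c$ is a smooth compactly supported cutoff. A cutoff is needed because of the Cauchy tails. Apart from it, $K_f/\overline K_f$ is the ratio of the connected SFF to its saturation value studied in Ref. [4], in the annealed normalization. The area of the hole up to time $\tau$ is

$$
\mathcal A_f(\tau)=\int_1^\infty e^{-2t/\tau}\bigl(\overline K_f-K_f(t)\bigr)\frac{dt}t .
$$

**Theorem 4.** *For every model of Sec. II B and every $\tau\ge2$,*

$$
\mathcal A_f(\tau)=\overline K_f\ln\tau-\int f(E)^2\,\mathcal E(E,1/\tau)\,dE+O_f\bigl(\sqrt{\ln\tau}\bigr). \tag{13}
$$

*In particular,*

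$$
\boxed{\ \mathcal A_f(N)=\frac1N\,\mathbb E\sum_jf(E_j)^2S_j+O_f\bigl(\sqrt{\ln N}\bigr)\ } \tag{14}
$$

The proof is in Appendix D. The hole at temperature $T$ thus measures the eigenstate entropy with Gibbs weights at temperature $T/2$.

### C. Mobility edge

Consider graphs with $N$ vertices and bounded degrees that converge locally to an infinite vertex-transitive graph. This means that, for each fixed radius, the balls around all but $o(N)$ vertices are isomorphic to the ball of the infinite graph. Examples are boxes in $\mathbb Z^d$ and regular graphs of growing girth.

Let $H_0$ be a fixed multiple of the adjacency matrix plus an i.i.d. diagonal of any fixed law. Let $\mu$ be the spectral measure of the infinite-volume operator $H$ at one vertex. Denote by $\nu_{\rm pp}$, $\nu_{\rm sc}$ and $\nu_{\rm ac}$ the averages of its pure point, singular continuous and absolutely continuous parts.

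**Corollary 3.** *Let $N\to\infty$ and then $\tau\to\infty$. Every limit point of $\mathcal A_f(\tau)/\ln\tau$ lies between $\int f^2d\nu_{\rm ac}$ and $\int f^2d(\nu_{\rm ac}+\nu_{\rm sc})$. If $\nu_{\rm sc}$ vanishes on the support of $c$, then at temperature $T$*

$$
\frac{\mathcal A_f(\tau)}{\ln\tau}\longrightarrow\int c(E)^2e^{-2E/T}\,d\nu_{\rm ac}(E). \tag{15}
$$

*In that case the temperature dependence of the hole determines $\nu_{\rm ac}$ wherever $c\neq0$.*

*Proof.* Fix $\eta=1/\tau$. By the Combes–Thomas estimate, a diagonal resolvent entry is determined by a large ball up to a uniformly small error. Hence $\overline K_f\to\mathbb E\int f^2d\mu$. With $\varrho=\delta_\eta*\mu$, the integral in Eq. (13) tends to

$$
\mathbb E\int f^2\varrho\ln(1+\varrho)\,dE=\mathbb E\int\mu(d\lambda)\int du\,\delta_1(u)\,f(\lambda+\eta u)^2\ln\bigl(1+\varrho(\lambda+\eta u)\bigr).
$$

Divide the last logarithm by $\ln(1/\eta)$. Since $\varrho\le1/(\pi\eta)$, the ratio lies in $[0,1]$. It tends to one at every atom of $\mu$, where $\varrho(\lambda+\eta u)\ge\mu(\{\lambda\})\delta_1(u)/\eta$. It tends to zero for Lebesgue-almost every $\lambda$, by Fatou's theorem on nontangential limits. Dominated convergence and Eq. (13) give both bounds. The final statement is uniqueness of the Laplace transform. ∎

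On regular trees of degree at least three with weak Cauchy disorder, absolutely continuous spectrum is known to exist [16]. Corollary 3 then proves a hole of positive logarithmically averaged depth on regular graphs of growing girth, for any $f$ with $\int f^2d\nu_{\rm ac}>0$.

## V. Conclusion

For unitary matrices with independent uniform phases, the logarithmic area of the correlation hole equals the mean Shannon entropy of the eigenstates. This proves the Bogomolny–Giraud relation in logarithmically averaged form for that class. It also characterizes Poisson statistics and gives the exact mean entropy in the circular $\beta$ ensemble. For Hamiltonians with a Cauchy term, the sum rule holds up to $O(\sqrt{\ln N})$ and can be resolved in energy or temperature.

We have not proved the Hamiltonian statement for purely Gaussian or box disorder, and in particular not for the Gaussian $\beta$ ensemble of Ref. [4]. There is a specific difficulty. For a standard Gaussian diagonal, integration by parts gives $\mathrm{Var}\,\mathrm{Tr}\,e^{-itH}\ge t^2|\mathbb E\,\mathrm{Tr}\,e^{-itH}|^2/N$. An upper bound on the connected SFF would therefore imply regularity of the density of states beyond the Wegner bound. Cauchy disorder supplies this regularity automatically.

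## Appendix A: The spectrum seen from a level

Fix $x$ and all variables except $\omega=\omega_x$. By Eqs. (2) and (3), the $\omega$-average of the measure $\sum_jp_j(x)\delta(\theta-\theta_j)\,d\theta$ is $d\theta/2\pi$. The bounded rational function $g_x$ extends continuously to the circle. By Eq. (1), the measure has an atom at $\theta$ exactly when $\omega g_x(e^{-i\theta})=1$. In particular, $|g_x|=1$ on the circle.

Choose $x$ uniformly, and let $U^\theta$ be $U$ with $\omega_x$ replaced by $\overline{g_x(e^{-i\theta})}$. Since $\sum_xp_j(x)=1$, every measurable $F\ge0$ satisfies

$$
\mathbb E\sum_jF(\theta_j,U)=N\int_0^{2\pi}\mathbb E\,F(\theta,U^\theta)\,\frac{d\theta}{2\pi}. \tag{A1}
$$

The pair $(U,U^\theta)$ has the same law as $(e^{i\theta}U,e^{i\theta}U^{\theta=0})$.

The two matrices differ by rank one, so their eigenphase counts in any arc differ by at most one. The matrix $U^\theta$ has an eigenphase at $\theta$, while $U$ almost surely does not. That eigenphase is therefore simple, and Eq. (A1) shows that $U$ has simple spectrum almost surely.

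Let $J$ be an arc with endpoint $\theta$ that does not contain $\theta$. Comparing the counts in $J$ and in $J\cup\{\theta\}$ gives

$$
\#_U(J)-1\le\#_{U^\theta}(J)\le\#_U(J). \tag{A2}
$$

If $J$ has length $2\pi s/N$, the mean of $\#_U(J)-\#_{U^\theta}(J)$ is $h(s)$. This holds on both sides of $\theta$, as one sees by exchanging $j$ and $k$ in the definition of $h$. Thus $0\le h(s)\le\min(s,1)$.

The mean number of ordered pairs of distinct levels in an arc of $n$ spacings is $2\int_0^n(s-h(s))\,ds$. This gives Eq. (4).

Finally, let $b(\phi)=\ln|1-qe^{i\phi}|$, which is even and increasing on $(0,\pi)$. Write $b(\theta)=b(\pi)-\int_{|\theta|}^\pi b'$. With $s=N\phi/2\pi$, we obtain

$$
A(q)=(N-1)b(\pi)-2\int_0^\pi b'(\phi)\bigl(s-h(s)\bigr)\,d\phi .
$$

Since $b$ has mean zero on the circle, $Nb(\pi)=2\int_0^\pi b'(\phi)\,s\,d\phi$. Equation (5) follows. ∎

## Appendix B: Condition for Poisson statistics

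By Eq. (4), condition (b) of Theorem 2 says that $h\to0$ in $L^1$ on bounded intervals.

**(a)⇒(b).** Fatou's lemma gives $\liminf\Sigma^2(n)\ge n$, and Lemma 1 gives $\Sigma^2(n)\le n$.

**(b)⇒(a).** The rescaled processes $\Xi_N$ have intensity one, so they are tight. Take a subsequence along which $\Xi_N\to\Xi$ in law and $h(s)\to0$ for almost every $s$. Let $\Xi_N^u$ be the rescaled spectrum of $U^\theta$, for $\theta=2\pi u/N$, with the point $u$ removed.

By Eq. (A2), the two processes have equal counts in $(u,u+s]$ and in $[u-s,u)$ with probability at least $1-2h(s)$. Let $v\ge0$ be continuous with compact support. Approximation by step functions gives $\Xi_N^u(v)-\Xi_N(v)\to0$ in probability. For $\lambda>0$, Eq. (A1) reads

$$
\mathbb E\bigl[\Xi_N(v)e^{-\lambda\Xi_N(v)}\bigr]=\int v(u)e^{-\lambda v(u)}\,\mathbb E\,e^{-\lambda\Xi_N^u(v)}\,du .
$$

In the limit, $\ell(\lambda)=\mathbb E\,e^{-\lambda\Xi(v)}$ satisfies $\ell'=-\ell\int ve^{-\lambda v}\,du$ and $\ell(0)=1$. Hence $\ell(1)=\exp[-\int(1-e^{-v})\,du]$, which identifies $\Xi$ as Poisson.

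**Reduction to $\mathcal H$.** Take $r^2=q=1-1/N$. Equations (5) and (8) give

$$
\mathcal H=O(1/N)+\int_0^\pi h\Bigl(\frac{N\phi}{2\pi}\Bigr)\frac{(1-q)^2\cot(\phi/2)}{(1-q)^2+4q\sin^2(\phi/2)}\,d\phi .
$$

In the variable $s=N\phi/2\pi$, the weight is at most $C\,ds/[s(1+s^2)]$. It is comparable to this bound for $s\le N/4$. Since $0\le h\le\min(s,1)$, condition (b) is equivalent to $\mathcal H\to0$.

Call $k\ne j$ *near* $j$ if $|\theta_j-\theta_k|\le2\pi R/N$, and *far* otherwise. Below we use that $P_r(2\pi u/N)$ is comparable to $N/(1+u^2)$ for $|u|\le N/2$.

**$\mathcal H\to0$ implies (c).** Let $m_j$ be the maximum of $\sum_x\min(p_j(x),p_k(x))$ over $k$ near $j$, or zero if there is no such $k$. In Eq. (8), use $a\ln(1+a'/a)\ge(\ln2)\min(a,a')$ and restrict the integral to $|\theta-\theta_j|\le1/N$. This gives

$$
\frac1N\,\mathbb E\sum_jm_j\le C_R\,\mathcal H .
$$

For near $k$, the Cauchy–Schwarz inequality gives $O_{jk}^2\le2m_j$. By Eqs. (A1) and (A2), the number $n_j$ of near levels satisfies $N^{-1}\mathbb E\sum_jn_j^2\le4R^2+2R$ for $N>2R$. A second use of Cauchy–Schwarz bounds the expression in (c) by $C_R\sqrt{\mathcal H}$.

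**(c) implies $\mathcal H\to0$.** We have

$$
\ln\frac{\varrho_x}{a_{jx}}\le\sum_{k\ \rm near}\sqrt{\frac{a_{kx}}{a_{jx}}}+\ln\Bigl(1+\sum_{k\ \rm far}\frac{a_{kx}}{a_{jx}}\Bigr).
$$

The first term contributes to $\mathcal H$ at most the expression in (c). For the second, apply Jensen's inequality in $x$, and then in $(U,j)$ at fixed $\phi=\theta-\theta_j$. Its contribution is at most

$$
\int P_r(\phi)\ln\Bigl(1+\frac{F(\phi)}{P_r(\phi)}\Bigr)\frac{d\phi}{2\pi},\qquad F(\phi)=\frac1N\,\mathbb E\sum_j\sum_{k\ \rm far}P_r(\theta_j+\phi-\theta_k).
$$

Because $0\le h\le1$, an arc of one spacing at a prescribed position relative to $\theta_j$ contains on average at most two other levels. Hence $F(2\pi u/N)\le CN$ for all $u$, and $F(2\pi u/N)\le CN/R$ for $|u|\le R/2$ and $R\ge2$. By dominated convergence in $u$, the far contribution tends to zero as $R\to\infty$, uniformly in $N$. ∎

## Appendix C: Sum rule for Cauchy disorder

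**Removing the randomness of $H_0$.** Consider a Hermitian matrix with independent entries. Resampling the entries $(x,y)$ with $y\ge x$ preserves the minor without site $x$. By interlacing, the eigenvalue counting function $\mathcal N(\lambda)$ changes by at most one. The Efron–Stein inequality gives the standard bounds (compare Ref. [17])

$$
\mathrm{Var}\,\mathcal N(\lambda)\le\frac N2,\qquad \mathrm{Var}\,\mathrm{Tr}\,u(H)\le\frac N2\,\|u'\|_1^2 . \tag{C1}
$$

They apply to both $H$ and $H_0$.

Write $\mathbb E_x$ for the average over $V_x$, and $\Delta_x=1-\mathbb E_x$. On bounded functions analytic in the closed lower half-plane, $\mathbb E_x$ is evaluation at $V_x=-i$ [13]. The $V$-averages of the two traces in $\mathcal C$ are therefore

$$
\mathrm{Tr}\,\delta_{1+\eta}(H_0-E)\qquad\text{and}\qquad\pi\int_\eta^1\mathrm{Tr}\,\delta_{1+s}(H_0-E)\,ds .
$$

By Eq. (C1), their variances and covariance are $O(N)$. It suffices to prove Theorem 3 for deterministic $H_0$.

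**One-site formulas.** Let $G(\zeta)=(H-\zeta)^{-1}$, $z=E+i\eta$ and

$$
\Lambda=-i\int_\eta^1\mathrm{Tr}\,G(E+is)\,ds,\qquad\text{so that}\quad\mathrm{Re}\,\Lambda=\mathrm{Tr}\,L_\eta(H-E).
$$

Let $H^{(x)}$ be the minor without site $x$. The Schur complement formula gives

$$
\det(H-\zeta)=\det(H^{(x)}-\zeta)\,\bigl(V_x-\sigma_x(\zeta)\bigr),\qquad G_{xx}(\zeta)=\frac1{V_x-\sigma_x(\zeta)} .
$$

Here $\sigma_x$ does not depend on $V_x$, and $\mathrm{Im}\,\sigma_x\ge\mathrm{Im}\,\zeta$. This inequality persists for complex potentials with all $\mathrm{Im}\,V_y<\mathrm{Im}\,\zeta$.

Set $\omega_x=(V_x+i)/(V_x-i)$, which is uniform on the circle, and $g_x(\zeta)=(\sigma_x-i)/(\sigma_x+i)$. Then $|g_x|<1$ and

$$
1-\omega_xg_x(\zeta)=\frac{2i\,(V_x-\sigma_x)}{(V_x-i)(\sigma_x+i)} . \tag{C2}
$$

From now on $G=G(z)$, $g_x=g_x(z)$ and $\tilde g_x=g_x(E+i)$. Since $\mathrm{Tr}\,G(\zeta)=-\partial_\zeta\ln\det(H-\zeta)$, Eq. (C2) gives

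$$
\Delta_x\Lambda=\ln(1-\omega_x\tilde g_x)-\ln(1-\omega_xg_x)=\sum_{k\ge1}\frac{\omega_x^k}k\,(g_x^k-\tilde g_x^k). \tag{C3}
$$

In particular $\mathbb E|\Delta_x\Lambda|^2\le C$. Together with the Efron–Stein inequality and the first step, this shows that

$$
\mathrm{Var}\,\mathrm{Tr}\,L_\eta(H-E)\le CN, \tag{C4}
$$

also for random $H_0$.

Put $Y=\sum_x\mathbb E_xG_{xx}$. Then $\mathrm{Tr}\,G=\sum_x\Delta_xG_{xx}+Y$, and

$$
\pi N\,\mathcal C=\sum_x\mathbb E\bigl[\mathrm{Im}\,G_{xx}\ \mathrm{Re}\,\Delta_x\Lambda\bigr]+\mathrm{Cov}(\mathrm{Im}\,Y,\mathrm{Re}\,\Lambda). \tag{C5}
$$

**Main term.** Drop the index $x$ and let $\kappa=1/(1+V^2)$. Equation (C2) gives $\pi\varrho=\mathrm{Im}\,G_{xx}=\kappa\,\Pi_g(\omega)$. Put $\xi=\ln[(1-|g|^2)/|1-\omega g|]$. Then

$$
\mathrm{Re}\,\Delta_x\Lambda=\ln(\pi\varrho)-\ln\kappa-\xi+\ln|1-\omega\tilde g| .
$$

We have $\xi\le\ln2$, and $\mathbb E_x\Pi_g\xi=0$ by Eq. (2). Hence $\mathbb E_x\Pi_g|\xi|\le2\ln2$.

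For $\tilde\sigma=\sigma_x(E+i)$ we have $|V-\tilde\sigma|\ge1$, and so $|\tilde\sigma+i|\le2|V-\tilde\sigma|\,|V+i|$. Equation (C2) then gives $\kappa\le|1-\omega\tilde g|\le2$.

Finally, $\kappa$ and $\kappa|\ln\kappa|$ are at most one, $\mathbb E_x\Pi_g=1$, and $0\le\varrho\ln(1+1/\varrho)\le1$. The sum in Eq. (C5) is therefore $\pi N\mathcal E+O(N)$.

**An estimate for analytic functions.** For a function $\varphi$ of finitely many Cauchy variables, define

$$
B\varphi=\sum_x\partial_x\varphi\big|_{V_x=-i},\qquad M_\varepsilon=\prod_x\bigl(1-\varepsilon+\varepsilon\,\mathbb E_x\bigr).
$$

The operator $M_\varepsilon$ multiplies a Hoeffding component involving $k$ variables by $(1-\varepsilon)^k$ [18].

**Lemma 2.** *Let $\varphi$ be analytic with $|\varphi|\le1$ on $\{\mathrm{Im}\,V_x<\eta\text{ for all }x\}$. Let $\tilde\varphi$ be measurable with $|\tilde\varphi|\le1$. Then, for any number of variables,*

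$$
\Bigl|\int_0^1\mathbb E\bigl[\tilde\varphi\,M_\varepsilon B\varphi\bigr]\,d\varepsilon\Bigr|\le1+2\sqrt{\ln(1/\eta)} .
$$

*Proof.* For real $V$, apply Cauchy's estimate to $\zeta\mapsto\varphi(V+\zeta u)$ on $|\zeta|<\eta$, with suitable phases $u_x$. This gives $\sum_x|\partial_x\varphi(V)|\le1/\eta$. Since $B\varphi=\sum_x\mathbb E_x\partial_x\varphi$, we get $\mathbb E|B\varphi|\le1/\eta$. As $M_\varepsilon$ contracts $L^1$, the range $\varepsilon<\eta$ contributes at most one.

Now choose a random set $I$ that contains each site independently with probability $\varepsilon$. Let $V^I$ be $V$ with its coordinates in $I$ replaced by $-i$. Then

$$
\varepsilon\,M_\varepsilon B\varphi(V)=\mathbb E_I\sum_{x\in I}\partial_x\varphi(V^I).
$$

The inner sum is the derivative at $\zeta=-i$ of $\varphi$ with all coordinates in $I$ set equal to $\zeta$. Cauchy's estimate bounds it by one. Hence $|M_\varepsilon B\varphi|\le1/\varepsilon$.

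For every $k\ge0$,

$$
\Bigl(\int_\eta^1(1-\varepsilon)^k\,d\varepsilon\Bigr)^2=\frac{(1-\eta)^{2k+2}}{(k+1)^2}\le4\int_\eta^1(\varepsilon-\eta)(1-\varepsilon)^{2k}\,d\varepsilon .
$$

The Hoeffding components are orthogonal, so

$$
\Bigl\|\int_\eta^1M_\varepsilon B\varphi\,d\varepsilon\Bigr\|_2^2\le4\int_\eta^1\varepsilon\,\|M_\varepsilon B\varphi\|_2^2\,d\varepsilon\le4\ln(1/\eta).
$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Remainder.** Both $Y$ and $\Lambda$ are bounded and analytic in the closed lower half-planes, so $\mathbb E[Y\Lambda]=\mathbb EY\,\mathbb E\Lambda$. The last term of Eq. (C5) is thus $\frac12\mathrm{Im}\,\mathcal R$, where $\mathcal R=\mathbb E[Y\overline\Lambda]-\mathbb EY\,\mathbb E\overline\Lambda$.

Use the standard covariance identity

$$
\mathcal R=\sum_y\int_0^1\mathbb E\bigl[(M_\varepsilon\Delta_yY)\,\overline{\Delta_y\Lambda}\bigr]\,d\varepsilon ,
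$$

in which $M_\varepsilon$ acts on the variables other than $V_y$. It holds because a component involving $k\ge1$ variables receives the weight $k\int_0^1(1-\varepsilon)^{k-1}d\varepsilon=1$.

The term $x=y$ of $Y$ does not depend on $V_y$. For $x\ne y$, the formula $G_{xx}=\partial_x\ln\det(H-z)$ and Eq. (C2) give $\Delta_yG_{xx}=\partial_x\ln(1-\omega_yg_y)$. Therefore

$$
\Delta_yY=-\sum_{k\ge1}\frac{\omega_y^k}k\,B(g_y^k).
$$

Combine this with Eq. (C3) and average over $\omega_y$:

$$
\mathcal R=-\sum_y\sum_{k\ge1}\frac1{k^2}\int_0^1\mathbb E\Bigl[\overline{(g_y^k-\tilde g_y^k)}\ M_\varepsilon B(g_y^k)\Bigr]d\varepsilon .
$$

The interchange of sum and integral is justified by $|B(g_y^k)|\le N$. Lemma 2 applies to each $g_y^k$ and gives $|\mathcal R|\le CN\sqrt{\ln(1/\eta)}$. With Eq. (C5), this proves Theorem 3. ∎

## Appendix D: Eigenstate entropy and thermal weights

**Entropy at resolution $1/N$.** Take $\eta=1/N$ and put $w_j=\delta_\eta(E_j-E)$, so that $m=N^{-1}\sum_jw_j$. Superadditivity and convexity of $a\mapsto a\ln a$ give, respectively, the two bounds

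$$
-\frac1N\sum_jw_j\ln\frac N{w_j}\ \le\ \frac1N\sum_x\varrho_x\ln\varrho_x-\frac1N\sum_jw_j(\ln N-S_j)\ \le\ m\ln m .
$$

The mean density of states is at most $1/\pi$, and $N/w_j=\pi(1+N^2(E_j-E)^2)$. The left side therefore has expectation at least $-C$.

For the right side we use Minami's estimate, which holds for any Hermitian $H_0$ [1,19]. It states that the mean determinant of a $2\times2$ principal block of $\mathrm{Im}\,G$ is at most $\pi^2$ times the squared supremum of the density of $V_x$. Summing over the blocks gives $\mathbb E\sum_{j\ne k}w_jw_k\le N^2/\pi^2$. Since also $\mathbb E\sum_jw_j^2\le CN^2$, we obtain $\mathbb E\,m\ln m\le\mathbb E\,m^2\le C$. Thus

$$
\mathcal E(E,1/N)=\frac1N\,\mathbb E\sum_j\delta_{1/N}(E_j-E)\,(\ln N-S_j)+O(1). \tag{D1}
$$

This is the estimate used for Eq. (12).

**From time to energy.** Let $\eta=1/\tau$, and let $\mathcal N^\circ=\mathcal N-\mathbb E\mathcal N$ be the centred counting function. For a kernel $k$, put

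$$
\mathcal V[k]=\frac1N\,\mathbb E\iint k(\lambda,\lambda')\,d\mathcal N^\circ(\lambda)\,d\mathcal N^\circ(\lambda').
$$

For the smooth decaying kernels below, integration by parts and Eq. (C1) give $|\mathcal V[k]|\le\frac12\|\partial_\lambda\partial_{\lambda'}k\|_1$. Set

$$
Q(u)=(\delta_\eta*L_\eta)(u)=\pi\int_{2\eta}^{1+\eta}\delta_s(u)\,ds=\int_0^\infty\bigl(e^{-2\eta t}-e^{-(1+\eta)t}\bigr)\cos(ut)\,\frac{dt}t .
$$

Equation (C1) implies $K_f(t)\le C_f(1+t)^2$. Consequently,

$$
\mathcal V\bigl[f(\lambda)f(\lambda')Q(\lambda-\lambda')\bigr]=\int_1^\infty e^{-2\eta t}K_f(t)\,\frac{dt}t+O_f(1). \tag{D2}
$$

We first replace $f(\lambda)f(\lambda')$ by $f(\lambda)^2$. By symmetry, the change is $\frac12\mathcal V[k]$ with $k=(f(\lambda)-f(\lambda'))^2Q(\lambda-\lambda')$. Since $\|f(\cdot+u)-f\|_2\le|u|\,\|f'\|_2$,

$$
\|\partial_\lambda\partial_{\lambda'}k\|_1\le\|f'\|_2^2\int\bigl(2|Q|+4|uQ'|+u^2|Q''|\bigr)\,du\le C_f .
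$$

The last bound holds because the corresponding integral for $\delta_s$ does not depend on $s$.

After this replacement, the left side of Eq. (D2) equals

$$
\frac1N\int\mathrm{Cov}\bigl(\mathrm{Tr}[f(H)^2\delta_\eta(H-E)],\ \mathrm{Tr}\,L_\eta(H-E)\bigr)\,dE .
$$

We next replace $f(H)^2$ by $f(E)^2$. The difference in the first trace is $\mathrm{Tr}\,u_E(H)$, where $u_E(\lambda)=(f(\lambda)^2-f(E)^2)\,\delta_\eta(\lambda-E)$. It satisfies

$$
\int\|u_E'\|_1\,dE\le\|(f^2)'\|_1\int\bigl(\delta_\eta(v)+|v\,\delta_\eta'(v)|\bigr)\,dv=2\,\|(f^2)'\|_1 .
$$

By Eqs. (C1) and (C4) and the Cauchy–Schwarz inequality, this replacement also costs $O_f(1)$. Hence

$$
\int_1^\infty e^{-2\eta t}K_f(t)\,\frac{dt}t=\int f(E)^2\,\mathcal C(E,\eta)\,dE+O_f(1).
$$

Theorem 3 and $\int_1^\infty e^{-2t/\tau}dt/t=\ln\tau+O(1)$ now give Eq. (13).

For Eq. (14), take $\tau=N$ and insert Eq. (D1). It remains to replace $\delta_{1/N}*f^2$ by $f^2$. The error is $O_f(1)$, because $\|\delta_{1/N}*f^2-f^2\|_\infty\le C_f/N$ and $0\le S_j\le\ln N$. ∎
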